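# WHEN EXISTING DATA CAN REPLACE PICK-FREEZE: MINIMAX ESTIMATION OF SOBOL' INDICES FROM LOGGED TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pick-freeze experiment estimates a Sobol' index at the parametric rate however irregular the model is. Independent rows with continuously distributed inputs allow no such guarantee. This paper shows that logged trajectories can restore it. Outputs are bounded throughout. Consider an index of order $d$ and continuously recorded diffusive inputs whose density is bounded above and below. Partition-based estimators attain the parametric rate, with a constant free of the model's smoothness, for $d\le3$ when the inputs are independent and for $d\le2$ when their joint density is unknown. Both thresholds are sharp. We also obtain minimax bounds over Hölder classes for every order and logging frequency. For any continuous input process with known law, independent of the other inputs, we determine exactly when uniformly consistent estimation is possible. For uniform inputs, a data-driven number of bins is optimal up to logarithmic factors.

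## 1 INTRODUCTION

Global sensitivity analysis attributes the variability of an output to the inputs that produce it. Its standard summary is the Sobol' index, the fraction of output variance explained by a group of $d$ inputs (Sobol' 2001).

The pick-freeze scheme runs the model twice with that group held fixed. It converges at the parametric rate under a moment condition alone (Janon et al. 2014), but it requires control over the inputs.

Methods for existing datasets avoid this requirement. They use partitions (Plischke et al. 2013), ranks (Gamboa et al. 2022), or nearest neighbors (Devroye et al. 2018), and their rates rest on regularity:

- Zhang and Chen (2025) analyze the partition-based estimator and its number of bins for $d=1$ and a Lipschitz conditional mean.
- Da Veiga et al. (2023) treat every order under smoothness greater than $d/2$.
- Dette and Han (2026) require a metamodel with error $o(n^{-1/4})$, where $n$ is the sample size.

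All of these works use independent rows, and then some regularity is unavoidable. With smoothness $s$, quadratic functionals have the minimax rate $n^{-1/2}+n^{-4s/(4s+d)}$ even when the input distribution is known (Bickel and Ritov 1988; Laurent 1996; Robins et al. 2008). Aronow and Lopatto (2026) study a related problem with an unknown input density.

Many existing datasets, such as plant logs and records of dynamic simulations, consist of trajectories. We show that this changes what can be estimated. Where two independent input paths cross, the dataset already contains a pick-freeze pair. For bounded outputs, we prove the following.

1. For continuously recorded diffusive inputs with density bounded above and below, the parametric rate needs no smoothness if $d\le3$ and the inputs are independent, or if $d\le2$. Neither range can be enlarged (Corollary 2). For $d=2,3$, this happens although no metamodel is uniformly consistent.
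2. For $N$ diffusive runs with $n$ rows in total, uniform inputs, and a fixed Hölder class with $s\le1$, the minimax rate is $N^{-1/2}+n^{-4s/(4s+d)}+N^{-4s/(4s+d-4)}$. The last term appears only for $d>4$. Theorems 2 and 3 also cover other path roughness and unknown input densities, and Corollary 1 covers one long mixing run.
3. For any continuous input process with known law, independent of the other inputs, consider the second moment of the conditional mean. Its minimax error over all models bounded by one tends to half the input mass on which two runs never meet (Theorem 4).

The closest precedent is density estimation in continuous time. There, path roughness gives a parametric rate in one dimension (Castellana and Leadbetter 1986), and diffusions lower the effective dimension by two (Dalalyan and Reiß 2007; Amorino and Gloter 2021). To our knowledge, the role of path intersections in estimating explained variance has not been identified before.

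Several of our tools are classical. Theiler (1986) deletes temporally close pairs, and Geman et al. (1984) study intersection local times. Robins et al. (2008) use higher-order U-statistics. Lepski et al. (1999) pair polynomial approximation with moment matching.

Section 2 defines the estimators, Section 3 analyzes them, and Section 4 selects the number of bins. Section 5 specializes the results to diffusive inputs, and Section 6 concludes. Proofs are in the appendices.

## 2 PARTITION-BASED METHOD FOR LOGGED TRAJECTORIES

Write $X\in\mathbb T=[0,1)^d$ for the inputs of interest and $Z$ for the others, which need not be recorded. A *run* is a jointly measurable process $(X_t,Y_t)_{t\in[0,1]}$ with $Y_t=f(X_t,Z_t)$ and $|Y_t|\le1$.

The dataset contains $N\ge2$ independent and identically distributed (i.i.d.) runs. Each is either a table of $k$ rows, viewed as a step process with equal steps, or a continuous record, for which we set $k=\infty$. Let $n=Nk$. The usual setting of independent rows is $k=1$. An estimator is any function of the records and of auxiliary random numbers that is a random variable under every model considered.

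Let $U,U'$ be uniform times, independent of each other and of the run. Let $\pi$ denote the law of $X_U$, and also its density. Define

$$m(x)=\mathbb E(Y_U\mid X_U=x),\qquad g=\int m^2\,d\pi,\qquad S=\frac{g-(\mathbb EY_U)^2}{\operatorname{Var}(Y_U)}.$$

For a stationary run, $S$ is the ordinary Sobol' index of the stationary law.

Partition $\mathbb T$ into $H=h^{-d}$ cubic bins, where $1/h$ is a power of two. Let $B(x)$ be the bin containing $x$. For run $i$, put

$$\mu_i(B)=\int_0^1Y_{i,t}\mathbf 1\{X_{i,t}\in B\}\,dt,\qquad \nu_i(B)=\int_0^1\mathbf 1\{X_{i,t}\in B\}\,dt.$$

The binned target is $g_H=\mathbb E[\mathbb E(Y_U\mid B(X_U))^2]$. By martingale convergence, $g_H\uparrow g$ for every model.

**Uniform inputs.** We use only pairs of different runs:

$$\widehat g_H=\frac{H}{N(N-1)}\sum_B\sum_{i\ne j}\mu_i(B)\mu_j(B).\tag{1}$$

Averaging over all $N^2$ pairs would add the bias $N^{-1}H\sum_B\operatorname{Var}\mu_1(B)$. This is the counterpart of the $H/n$ term found by Zhang and Chen (2025).

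**Unknown input density.** Most fine bins are empty, so we do not divide by their occupation times. Set $V^0_{i,B}=H\mu_i(B)$, and define $V^1_{i,B},\dots,V^b_{i,B}$ as follows.

- For a general density, $b=1$ and $V^1_{i,B}=H\nu_i(B)$.
- For a product density, $b=d$ and $V^j_{i,B}=h^{-1}\nu_i(B^{(j)})$. Here $B^{(j)}$ is the slab of points whose $j$th coordinate lies in the $j$th side of $B$.

With $v_B=\mathbb EV_{1,B}$, both cases give $g_H=H^{-1}\sum_B(v_B^0)^2/\prod_{j=1}^bv_B^j$. For the constant $A$ of Assumption 1 below, let $K=\lceil A^2\log N\rceil$ and

$$F(v)=(v^0)^2\prod_{j=1}^b\Big\{\frac1A\sum_{l=0}^{K-1}\Big(1-\frac{v^j}A\Big)^l\Big\}.$$

The estimator $\widetilde g_H$ is obtained from $H^{-1}\sum_BF(v_B)$ by replacing each monomial $v_B^{j_1}\cdots v_B^{j_r}$ with the average of $V^{j_1}_{i_1,B}\cdots V^{j_r}_{i_r,B}$ over distinct $i_1,\dots,i_r$.

## 3 THEORETICAL ANALYSIS OF THE PARTITION-BASED ESTIMATORS

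Let $\rho$ be the torus distance on $\mathbb T$. For $D\ge1$, define

$$\phi(r)=\begin{cases}1,&d<D,\\ \log(e+1/r),&d=D,\\ r^{D-d},&d>D.\end{cases}$$

Fix $A\ge A_0(d,D)$, where $A_0$ is a sufficiently large constant.

**Assumption 1** $\operatorname{Var}(Y_U)\ge1/A$, and one of three cases holds. In the *uniform* case, $\pi\equiv1$. In the *product* case, $\pi$ is a product of unknown marginal densities with values in $[1/A,A]$. In the *general* case, $\pi$ is an unknown density with values in $[1/A,A]$.

**Assumption 2** The law of $(X_U,X_{U'})$ is at most $A\{\phi(\rho(x,y))\,dy+k^{-1}\delta_x(dy)\}\,dx$.

**Assumption 3** $|m(x)-m(y)|\le L\|x-y\|^s$, where $0<s\le1$ and $L\ge1$.

Constants $c,C,\eta,N_0$ depend only on $d,D,A,s$, and **never on $N$, $k$, $H$, or $L$**.

Assumption 2 says that a path spreads over a set of dimension at least $\min(D,d)$. It does not restrict $Z$ or its dependence on $X$. It holds, with a suitable $A$, if the densities of $X_t$ are uniformly bounded and each pair $(X_t,X_{t'})$, $t\ne t'$, has density at most

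$$C\big(|t-t'|^{1/D}\vee\rho(x,y)\big)^{-d}.\tag{2}$$

This is true both for the continuous record and for $k$ equally spaced rows. Indeed, (2) decreases in the lag, so nonzero lags contribute at most twice its integral over lags in $[0,1]$, which is $O(\phi(\rho))$. Brownian motion and other diffusions with Gaussian upper bounds on their transition densities have $D=2$. Fractional Brownian motion with Hurst index $1/D$ gives the other values.

It suffices to estimate $g$. Substitute empirical moments of $Y$ in the formula for $S$, raise the denominator to $1/A$ if necessary, and clip the result to $[0,1]$. Then

$$\mathbb E|\widehat S-S|\le C\big(\mathbb E|\widehat g-g|+N^{-1/2}\big).\tag{3}$$

### 3.1 Bias and Variance

The difference $g-g_H$ is the mean within-bin variance of $m$. Under Assumption 3,

$$0\le g-g_H\le dL^2h^{2s}.\tag{4}$$

Put $\Gamma_H(x,y)=H^2\,\mathbb P(X_U\in B(x),X_{U'}\in B(y))$. Norms refer to Lebesgue measure.

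**Proposition 1** If $\pi\equiv1$, then $\mathbb E\widehat g_H=g_H$ and

$$\operatorname{Var}(\widehat g_H)\le \frac4N+\frac{4\|\Gamma_H\|_2^2}{N^2}.$$

Under Assumption 2, $\|\Gamma_H\|_2\le C\sigma_H$, where

$$\sigma_H=\frac{\sqrt H}k+\begin{cases}1,&d<2D,\\ \sqrt{\log(e/h)},&d=2D,\\ h^{-(d-2D)/2},&d>2D.\end{cases}$$

The proof is in Appendix A.1. When $k=\infty$ and $d<2D$, the variance stays bounded as the partition is refined. We may therefore use infinitely many bins.

**Theorem 1** Let $\pi\equiv1$, $k=\infty$, and $d<2D$, and let Assumption 2 hold. There is an estimator $\widehat g_\infty$, whose definition depends only on the law of the process $X$, with the following properties for every measurable output with $|Y_t|\le1$. It is the $L^2$ limit of $\widehat g_H$, it is unbiased for $g$, its variance is at most $C/N$, and

$$\sqrt N(\widehat g_\infty-g)\Rightarrow\mathcal N\Big(0,\ 4\operatorname{Var}\int_0^1Y_t\,m(X_t)\,dt\Big).$$

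These are the guarantees of pick-freeze, obtained without a design. The proof is in Appendix A.2. We next allow the input density to be unknown.

**Proposition 2** Under Assumptions 1 and 2, there are $\eta>0$ and $N_0$ such that the following hold for $N\ge N_0$.

(a) In the product case with $D>1$, if $h^{-1}\le\eta n/\log N$, then $\mathbb E(\widetilde g_H-g_H)^2\le C(N^{-1}+\sigma_H^2N^{-2})$.

(b) In the general case, if $H\le\eta n/\log N$ and $h^{D-d}\le\eta N/\log N$, then $\mathbb E(\widetilde g_H-g_H)^2\le C/N$.

The proof is in Appendix A.3. For continuous records, the bound is $C/N$ for every $H$ and every bounded model, provided that $d<2D$ in (a) or $d\le D$ in (b).

### 3.2 Minimax Rates

Let $\mathcal R_{\rm unif}$, $\mathcal R_{\rm prod}$, and $\mathcal R_{\rm gen}$ denote $\inf_{\widehat S}\sup\mathbb E|\widehat S-S|$. The supremum is over runs satisfying Assumptions 1–3 in the corresponding case. For $q>0$ and $M<\infty$, put

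$$h_q(M)=(L^2M)^{-2/(4s+q)},\qquad\psi_q(M)=L^2h_q(M)^{2s}.$$

Set both quantities to zero if $q\le0$ or $M=\infty$.

**Theorem 2** If $d\ne2D$, then, uniformly in $N$, $k$, and $L$,

$$\mathcal R_{\rm unif}\asymp\min\big\{1,\ N^{-1/2}+\psi_d(n)+\psi_{d-2D}(N)\big\}.\tag{5}$$

If $d=2D$, the lower bound is unchanged and the upper bound gains the term $\sqrt{\log(eLN)}/N$. Hence (5) also holds in this case for each fixed $L$.

The upper bound is attained by (1) with $h\in(h_*/2,h_*]$, where

$$h_*=\max\big\{(L^2\sqrt N)^{-1/(2s)},\ h_d(n),\ h_{d-2D}(N)\big\}.\tag{6}$$

The lower bound holds even if $X$ is known to be a uniformly started fractional Brownian motion modulo one and $Z$ is independent of $X$.

The first term in (5) reflects the number of independent runs. The second is the classical nonparametric term, in which all $n$ rows count despite their dependence. The third is the limit beyond which faster logging does not help.

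**Theorem 3** (a) If $D>1$, the bounds of Theorem 2 hold for $\mathcal R_{\rm prod}$, with $L^2(\log N/n)^{2s}$ added to the upper bound. This term vanishes if $k=\infty$. It does not affect the rate if $d\ge2$ and $L$ is fixed.

(b) For every $D\ge1$ and $\varepsilon>0$,

$$\mathcal R_{\rm gen}\le C\Big\{N^{-1/2}+L^2\Big(\frac{\log N}n\Big)^{2s/d}+\mathbf 1_{\{d>D\}}L^2\Big(\frac{\log N}N\Big)^{2s/(d-D)}\Big\},$$

$$\mathcal R_{\rm gen}\ge c_\varepsilon\min\Big\{1,\ N^{-1/2}+L^2n^{-2s/d-\varepsilon}+\mathbf 1_{\{d>D\}}L^2N^{-2s/(d-D)-\varepsilon}\Big\}.$$

Theorems 2 and 3 are proved in Appendices A.4 and A.5.

### 3.3 An Exact Criterion for Arbitrary Input Processes

The next result does not use Assumptions 1–3. Let $X$ be any continuously recorded process with known law and continuous paths in a compact metric space. Let $Z$ range over measurable processes that are independent of $X$ and have each $Z_t$ uniform on $[0,1]$. Let $f$ range over all Borel functions bounded by one. Denote the minimax mean absolute error for $g$ by $r_N$.

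Let $\mathcal M_N$ be the set of points visited by at least two of the $N$ input paths. With suprema taken over compact sets $E$, define

$$\Delta_N=\sup_E\{\pi(E)-\mathbb P(\mathcal M_N\cap E\ne\emptyset)\},\qquad \Delta=\sup\{\pi(E):\mathbb P(\mathcal M_2\cap E\ne\emptyset)=0\}.$$

**Theorem 4** For $2\le M\le N$,

$$\tfrac12\Delta_N\le r_N\le\tfrac12\Delta_M+\lfloor N/M\rfloor^{-1/2}.$$

Moreover, $r_N\to\Delta/2$ as $N\to\infty$.

Suppose further that the space is a torus and the law of $X$ is translation invariant. Put $\alpha=\mathbb P(\mathcal M_2\ne\emptyset)$. If $\alpha=0$, then $r_N=1/2$ for every $N$. Otherwise, $r_N\le2/\sqrt{\alpha N}$.

The proof is in Appendix A.6. Uniformly consistent estimation is thus possible exactly when two runs can meet in every compact set of positive input probability. In this sense, a model-free guarantee requires that the dataset contain pick-freeze pairs.

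### 3.4 One Long Run

Suppose instead that one stationary process is recorded on $[0,N)$, either continuously or $k$ times per unit time at equal spacing. Let $\beta(t)$ be the total variation distance between the joint law of its past up to time $0$ and its future from time $t$, and the product of their laws. Replace Assumption 2 by two conditions: $\beta(t)\le Ae^{-t/A}$, and $(X_0,X_t)$ has density at most $A(\min(t,1)^{1/D}\vee\rho)^{-d}$ for all $t>0$.

**Corollary 1** The upper and lower risk bounds of Theorems 2 and 3 hold in this setting, with $N$ equal to the duration of the record.

The estimators use separated batches as runs. The proof is in Appendix A.7.

## 4 A DATA-DRIVEN CHOICE OF THE NUMBER OF BINS

The choice (6) involves $D$, $s$, and $L$. In the uniform case, none of them needs to be known. Replace $Y$ by $(1+Y)/2$, which leaves $S$ unchanged. In this section, $g$ and $g_H$ refer to that nonnegative output.

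Since $g_H\le g$, we maximize lower confidence bounds over $H$, as Laurent and Massart (2000) do in the Gaussian sequence model. Our bounds are minima over independent groups, a device also used by Kuchibhotla et al. (2024).

**Algorithm 1** The input is the dataset and a finite set $\mathcal H$ of bin counts.

1. Set $R=\lceil169\log(N|\mathcal H|)\rceil$ and form $2R$ disjoint groups of $\lfloor N/(2R)\rfloor$ runs.
2. Let $\bar\mu_j(B)$ be the average of $\mu_i(B)$ in group $j$. For $r\le R$ and $H\in\mathcal H$, compute $\widehat g_{r,H}=H\sum_B\bar\mu_{2r-1}(B)\bar\mu_{2r}(B)$.
3. Choose $\widehat H$ to maximize $\min_r\widehat g_{r,H}$, and return $\widehat g^*=\min\{1,\min_r\widehat g_{r,\widehat H}\}$.

**Theorem 5** Let $\pi\equiv1$ and $N\ge2R$. For every bounded model and every dependence structure within runs,

$$\mathbb E|\widehat g^*-g|\le\min_{H\in\mathcal H}\Big\{g-g_H+\frac{4R^{3/2}\|\Gamma_H\|_2}N\Big\}+\frac{16R}{\sqrt N}.$$

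For finite $k$, let $\mathcal H$ consist of all admissible $H\le2^dn^2$. Algorithm 1 then attains the upper bound of Theorem 2 within a factor $CR^{3/2}$ for every $D$, $s$, and $L$, where $R=O(\log(N\log n))$.

The proof is in Appendix B.1.

## 5 THE CASE OF DIFFUSIVE INPUTS

**Corollary 2** Let $D=2$. The minimax risk is $O(N^{-1/2})$ for exactly the orders in Table 1. In the first two rows, for all other orders, the supremum of the risk over $L$ is bounded away from zero. For uniformly started Brownian inputs on the torus with $d\ge2$, no estimator of $m$ is $L^2$-consistent uniformly in $L$.

Table 1: Orders at which the parametric rate is attainable.

| Guarantee | Input density | Independent rows ($k=1$) | Continuous records ($k=\infty$) |
|---|---|---|---|
| Uniform in $L$ | uniform or product | none | $d\le3$ |
| Uniform in $L$ | general | none | $d\le2$ |
| Lipschitz, $L$ fixed | uniform or product | $d\le4$ | $d\le8$ |

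The proof is in Appendix B.2. The first two thresholds have a geometric meaning. Two independent Brownian paths can meet exactly when $d\le3$, and arbitrarily many can share a point exactly when $d\le2$ (Mörters and Peres 2010, Chapter 9). Estimating a square takes two visits to a point, whereas dividing by an unknown density takes arbitrarily many.

Finite logs also benefit. For uniform inputs, $d=8$, and a fixed Lipschitz class, one row per run gives the rate $N^{-1/3}$. By (5), logging $k\asymp\sqrt N$ rows of the same runs gives $N^{-1/2}$. Thinning a log to make its rows independent can therefore cost a power of $N$.

## 6 CONCLUSION

Whether logged trajectories can replace a pick-freeze experiment depends on how often independent input paths meet. Partition-based estimators exploit these meetings once pairs within a run are removed.

The results have several limits. Outputs must be bounded. Guarantees uniform over all models require continuous records, and (5) gives the cost of finite logging. For a general unknown density, the nonparametric terms are matched only in their exponents. Algorithm 1 covers uniform inputs only, loses logarithmic factors, and has conservative constants. We have not evaluated the methods numerically.

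## A PROOFS IN SECTION 3

### A.1 Proof of Proposition 1

Let $\Pi_H$ denote averaging over bins. The estimator (1) is a U-statistic with kernel $H\sum_B\mu_1(B)\mu_2(B)$. Given the first run, this kernel has mean $\int_0^1Y_{1,t}(\Pi_Hm)(X_{1,t})\,dt\in[-1,1]$. Its expectation is therefore $g_H$. Its second moment is

$$H^2\sum_{B,B'}\big(\mathbb E\,\mu_1(B)\mu_1(B')\big)^2\le\|\Gamma_H\|_2^2,$$

because $|\mu_1|\le\nu_1$. Hoeffding's decomposition and $\binom N2^{-1}\le4/N^2$ give the variance bound.

For any $\pi$, Assumption 2 implies

$$\Gamma_H\le C\Lambda,\qquad\Lambda(x,y):=\phi(\rho(x,y)\vee h)+\frac Hk\mathbf 1\{B(x)=B(y)\}.\tag{7}$$

The diagonal measure gives the second term. For the first, suppose that $\rho(x,y)\ge4\sqrt d\,h$. Then all distances between the two bins are at least $\rho(x,y)/2$, and $\phi(r/2)\le C\phi(r)$. Otherwise, use $h^{-d}\int_{\|z\|\le6\sqrt dh}\phi(\|z\|)\,dz\le C\phi(h)$.

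Clearly $\Lambda\ge c$. Integration in polar coordinates gives $\|\Lambda\|_1\le C$ and $\|\Lambda\|_2\le C\sigma_H$. ∎

### A.2 Proof of Theorem 1

Let $\Omega$ carry one run, and realize two runs on $\Omega^2$. Define a random measure on $[0,1]^2$ by

$$\ell_H(dt,dt')=H\,\mathbf 1\{B(X_t(\omega_1))=B(X_{t'}(\omega_2))\}\,dt\,dt'.$$

For bounded measurable $u,v$ on $\Omega\times[0,1]$, write $\ell_H(u,v)=\int u(\omega_1,t)v(\omega_2,t')\,d\ell_H$ and $m_u(x)=\mathbb E(u_U\mid X_U=x)$.

The signed measure $\mathbb E[u_Uu_{U'};(X_U,X_{U'})\in\cdot\,]$ has a density $\gamma_u$ bounded in absolute value by $A\|u\|_\infty^2\phi(\rho)$. It is square integrable because $d<2D$. By independence,

$$\mathbb E[\ell_H(u,v)\ell_{H'}(u,v)]=\langle(\Pi_H\otimes\Pi_{H'})\gamma_u,\gamma_v\rangle\longrightarrow\langle\gamma_u,\gamma_v\rangle$$

as $H,H'\to\infty$. Hence $\ell_H(u,v)$ converges in $L^2$. Its mean $\langle\Pi_Hm_u,\Pi_Hm_v\rangle$ tends to $\langle m_u,m_v\rangle$.

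Apply this with $u,v$ equal to powers of time. Choose a subsequence along which the $L^2$ errors are summable for each pair of powers. This choice depends only on the law of $X$. Along it, all moments of $\ell_H$ converge almost surely. Thus $\ell_H$ converges weakly to a random measure $\ell$ that is determined by the two input paths.

It follows that

$$\mathbb E\,\ell(u,v)=\langle m_u,m_v\rangle\tag{8}$$

whenever $u$ and $v$ are each a bounded function of $\omega$ times a power of $t$. The functional monotone class theorem, applied to each argument in turn, extends (8) to all bounded measurable $u,v$.

Multiply $u$ and $v$ by arbitrary bounded functions of $\omega$. By (8), $\ell(u,v)$ and the $L^2$ limit of $\ell_H(u,v)$ have the same integral against every bounded product function on $\Omega^2$. They are therefore equal almost surely.

Let $\widehat g_\infty$ be the U-statistic with kernel $\ell(Y,Y)$. This kernel is the $L^2$ limit of the kernel of (1). It has mean $g$, second moment at most $C$, and conditional mean $\int_0^1Y_tm(X_t)\,dt$ given one run. Hoeffding's decomposition and the central limit theorem complete the proof. ∎

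### A.3 Proof of Proposition 2

For $j\ge1$ we have $v^j_B\in[1/A,A]$, and the $j$th factor of $F$ equals $\{1-(1-v^j/A)^K\}/v^j$. Hence $|\mathbb E\widetilde g_H-g_H|\le b/N$. The degree of $F$ is at most $C\log N$, which is below $N$ for $N\ge N_0$.

Put $\xi_{i,B}=V_{i,B}-v_B$. Expanding each monomial gives $\widetilde g_H-\mathbb E\widetilde g_H=\sum_{1\le r\le C\log N}T_r$, where $T_r$ is the U-statistic with kernel

$$\Phi_r=\frac1{r!\,H}\sum_B\nabla^rF(v_B)[\xi_{1,B},\dots,\xi_{r,B}].$$

These kernels are symmetric and completely degenerate. The $T_r$ are therefore orthogonal, and $\mathbb ET_r^2=\binom Nr^{-1}\mathbb E\Phi_r^2$.

On the complex polydisc of radius $1/(2A)$ about $v_B$, we have $|1-v^j/A|\le1-1/(2A^2)$ for $j\ge1$. Thus $|F|\le C$ there, uniformly in $K$. By Cauchy's estimate, every partial derivative of order $r$ at $v_B$ is at most $C^rr!$ in absolute value.

Write $c^{jj'}(x,y)=\operatorname{Cov}(V^j_{1,B(x)},V^{j'}_{1,B(y)})$. Independence of the runs and $\binom Nr\ge(N/r)^r$ give

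$$\mathbb ET_r^2\le\Big(\frac{Cr}N\Big)^r\max_{\mathbf j,\mathbf j'}\iint\prod_{l=1}^r|c^{j_lj'_l}(x,y)|\,dx\,dy.\tag{9}$$

The maximum is over sequences in $\{0,\dots,b\}^r$ with at most two zeros each, since $F$ is quadratic in $v^0$.

*Part (b).* By (7), every covariance is at most $C\Lambda$ in absolute value. The $r$th power of the second term of $\Lambda$ has integral at most $(H/k)^{r-1}$. For the first term, the integral is at most $Ch^{(D-d)(r-1)}$ if $d>D$, and at most $(Cr)^r$ if $d\le D$.

Under the stated conditions, $\|\Lambda\|_r^r\le C^r(\eta N/\log N)^{r-1}$ for $r\le C\log N$ and large $N$. For small enough $\eta$, (9) gives $\mathbb ET_r^2\le Cr2^{-r}/N$. Summing proves (b).

*Part (a).* We still have $|c^{00}|\le C\Lambda$. We claim that all other covariances are bounded in absolute value by $C\Lambda'$, where

$$\Lambda'(x,y)=1+\frac1{hk}\sum_{j=1}^d\mathbf 1\{B(x)^{(j)}=B(y)^{(j)}\}.$$

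Because $D>1$, $\phi$ is integrable over $d-1$ coordinates, and it is bounded if $d=1$. The integral of $\phi(\rho(x,\cdot))$ over any slab is thus at most $Ch$. Assumption 2 yields

$$\mathbb E\big[H\nu_1(B)\,h^{-1}\nu_1(B'^{(j)})\big]\le C+C(hk)^{-1}\mathbf 1\{B\subset B'^{(j)}\}.$$

This proves the claim for $c^{0j}$ and $c^{j0}$. Averaging over the bins $B$ in a slab of direction $l$ proves it for $c^{lj}$, since the indicator has average $h$ when $l\ne j$.

We have $\|\Lambda'\|_1\le C$, $\|\Lambda'\|_2\le C\sigma_H$, and $\|\Lambda'\|_\infty\le C\eta N/\log N$ for large $N$. In particular, $\mathbb ET_1^2\le C/N$. At most two factors in (9) equal $c^{00}$. Hence, for $r\ge2$ and small $\eta$,

$$\mathbb ET_r^2\le(Cr/N)^r\|\Lambda+\Lambda'\|_2^2\,\|\Lambda'\|_\infty^{r-2}\le Cr^22^{-r}\sigma_H^2/N^2.$$

Summing proves (a). ∎

### A.4 Upper Bounds in Theorems 2 and 3

The risk is at most one, so we may assume that $N$ is large. By (3), (4), and Proposition 1, the risk in the uniform case is at most

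$$C\big(L^2h^{2s}+N^{-1/2}+\sigma_H/N\big).$$

For $q>0$ and $M<\infty$ we have $h_q(M)^{-q/2}/M=\psi_q(M)$. The choice (6) therefore proves the upper bound of Theorem 2. When $d=2D$, use also $\log(e/h)\le C\log(eLN)$.

For Theorem 3(a), include $2\log N/(\eta n)$ in the maximum (6) and apply Proposition 2(a). For Theorem 3(b), apply Proposition 2(b) with

$$h_*=\max\Big\{(L^2\sqrt N)^{-1/(2s)},\ 2\Big(\frac{\log N}{\eta n}\Big)^{1/d},\ 2\Big(\frac{\log N}{\eta N}\Big)^{1/(d-D)}\Big\},$$

omitting the last entry if $d\le D$. ∎

### A.5 Lower Bounds in Theorems 2 and 3

**The driving process.** Let $W$ be a uniform random point plus an independent $d$-dimensional fractional Brownian motion of Hurst index $1/D$, taken modulo one. For $D=1$, this is a line with Gaussian velocity. If $k<\infty$, retain only $k$ equally spaced times.

At lag $t\le1$, the wrapped Gaussian density is at most $Ct^{-d/D}\exp\{-\rho^2/(4t^{2/D})\}$, so (2) holds. The probability $p_h$ that $W$ visits a given bin satisfies

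$$p_h\le\min\{kh^d,\ Ch^{d-D}\}.\tag{10}$$

The first bound is a union bound. For the second, split time into $\lceil h^{-D}\rceil$ equal intervals. By self-similarity, the oscillation on each is stochastically at most $h$ times a fixed random variable with all moments finite. The expected number of visited bins is thus at most $Ch^{-D}$, and all bins are equally likely to be visited.

Let $N_B$ count the runs that visit $B$. For every $j\ge1$,

$$\mathbb E\binom{N_B}j\le(Np_h)^j.\tag{11}$$

**The models.** Fix a nonzero smooth function $\kappa$, compactly supported in $(0,1)^d$ and symmetric under $x_1\mapsto1-x_1$. Extend it periodically and put $w=\partial_1\kappa$. Scale it so that $\|\nabla\kappa\|\le1/2$ and $\|\nabla w\|\le1/2$. The function $w$ is odd under this reflection, so $\int w=0$ and

$$G(\theta):=\int_{\mathbb T}\frac{w^2}{1+\theta w}=\sum_{j\ge0}\theta^{2j}\int_{\mathbb T}w^{2j+2},\qquad|\theta|\le1.$$

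Thus $G$ is even, positive, and not a polynomial.

Each run draws marks $\xi_B\in\{\pm1\}$ with mean $a_B$ and marks $\omega_B$ with mean $\theta_B$. All marks are independent of each other and of $W$, and they form the hidden input $Z$. Either every $\omega_B=0$ or every $\omega_B\in\{\pm1\}$. Define

$$\Psi(x)=x+\omega_{B(x)}h\kappa(x/h)e_1,\qquad X_t=\Psi^{-1}(W_t),\qquad Y_t=\frac{\xi_B\,w(X_t/h)}{1+\omega_B\,w(X_t/h)},$$

where $B=B(X_t)$ and $e_1$ is the first unit vector. Note that $|Y_t|\le1$.

The map $\Psi$ is a diffeomorphism of the torus that preserves every bin. Its Jacobian is $1+\omega_Bw(x/h)\in[1/2,3/2]$, and $\rho(\Psi x,\Psi y)\ge\rho(x,y)/2$. Assumption 2 therefore passes from $W$ to $X$, with a larger constant. On the bin $B$,

$$\pi(x)=1+\theta_Bw(x/h),\qquad m(x)=\frac{a_Bw(x/h)}{1+\theta_Bw(x/h)}.$$

It follows that $\mathbb EY_U=0$ and $g=H^{-1}\sum_Ba_B^2G(\theta_B)$. The variance of $Y_U$ is $G(0)$ when $\omega\equiv0$ and $G(1)$ otherwise. Assumptions 1 and 2 thus hold for $A\ge A_0$, and $\omega\equiv0$ gives the uniform case.

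With $a=\max_B|a_B|$, we have $|m|\le a$ and $\|\nabla m\|\le2a/h$. Hence Assumption 3 holds if $a\le Lh^s/2$.

The data are a function of the recorded paths $W_i$ and of each run's marks in the bins it visits. We give all this information to the estimator. In Steps 1 and 2, Pinsker's inequality and Le Cam's two-point bound convert a small Kullback–Leibler (KL) divergence into a risk bound.

**Step 1: the parametric term.** Take $h=1$ and $\omega\equiv0$, so that $S=a^2$. Compare $a=1/4$ with $a=1/4+1/(4\sqrt N)$. The KL divergence is at most $1/15$, and the indices differ by at least $1/(8\sqrt N)$. All three risks are therefore at least $cN^{-1/2}$.

**Step 2: uniform inputs.** Keep $\omega\equiv0$. Compare $a_B\equiv0$ with $a_B=a\zeta_B$, where the $\zeta_B$ are independent fair signs shared by all runs. The indices are $0$ and $a^2$.

Given the paths, the bins are independent. The chi-square divergence of the mixture from the null in bin $B$ satisfies

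$$1+\chi^2=\frac{(1+a^2)^{N_B}+(1-a^2)^{N_B}}2\le\exp\Big\{\binom{N_B}2a^4\Big\}.$$

Since $\mathrm{KL}\le\log(1+\chi^2)$, (10) and (11) bound the total KL divergence by

$$a^4H(Np_h)^2\le Ca^4M^2h^q.$$

This holds for $(q,M)=(d,n)$ and for $(q,M)=(d-2D,N)$. Whenever $q>0$ and $M<\infty$, choose $h\in(h_q(M)/2,h_q(M)]$ and $a^2=c\min\{1,L^2h^{2s}\}$. For small $c$, the divergence is at most $1/2$, so the risk is at least $c'\min\{1,\psi_q(M)\}$.

This proves the lower bound of Theorem 2. It also proves that of Theorem 3(a), because the product class contains the uniform class.

**Step 3: a general density.** Let $(q,M)$ be $(d,n)$ with $n<\infty$, or $(d-D,N)$ with $d>D$. By (10), $Np_h\le CMh^q$. Put $\gamma=q\varepsilon/(2s)$, and choose an integer $J\ge1$ with $(J+1)q\gamma/(1+\gamma)\ge d+1$.

Since $G$ is not a polynomial, it has a nonzero divided difference on some $J+2$ points of $[-1,1]$. Normalize the positive and negative parts of that linear functional. This gives probability measures $Q_0,Q_1$ with the same first $J$ moments and

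$$\lambda:=\Big|\int G\,dQ_0-\int G\,dQ_1\Big|\Big/G(1)>0.$$

Take $\omega_B\in\{\pm1\}$ and $a_B\equiv a=\frac12\min\{1,Lh^s\}$. Draw the $\theta_B$ independently from $Q_0$ under one prior and from $Q_1$ under the other. Choose $h\in(h_0/2,h_0]$, where $h_0=c_0M^{-(1+\gamma)/q}$ and $c_0\le1$. Then $Np_h\le Ch^{q\gamma/(1+\gamma)}$.

The probability of any pattern of at most $J$ marks $\omega_B$ from one bin is a polynomial of degree at most $J$ in $\theta_B$. Given the paths, the two mixtures therefore coincide unless some $N_B>J$. By (11), their total variation distance is at most

$$H(Np_h)^{J+1}\le C^{J+1}h.$$

This is at most $1/4$ if $c_0$ is small, depending on $\varepsilon$.

Also, $S/a^2=H^{-1}\sum_BG(\theta_B)/G(1)$ has prior variance at most $1/H$. After decreasing $c_0$, it lies within $\lambda/4$ of its mean with probability at least $7/8$ under each prior.

Consider the test that selects the prior whose mean of $S$ is closer to $\widehat S$. Its two error probabilities sum to at least $3/4$. The probabilities of $|\widehat S-S|\ge\lambda a^2/4$ under the two mixtures therefore sum to at least $1/2$. Hence

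$$\mathcal R_{\rm gen}\ge\lambda a^2/16\ge c_\varepsilon\min\{1,L^2M^{-2s/q-\varepsilon}\}.\qquad∎$$

### A.6 Proof of Theorem 4

**Lower bound.** Fix a compact set $E$. Partition the space into finitely many Borel cells of diameter at most $\epsilon$, and let $j(x)$ index the cell of $x$. Let $Z$ be constant within each run, and let $\xi_j(z)$ be the binary digits of $z$, written as signs. Compare

$$f_0(x,z)=\mathbf 1_E(x)\xi_{j(x)}(z),\qquad f_\zeta(x,z)=\mathbf 1_E(x)\zeta_{j(x)},$$

where $\zeta$ is a uniform random sign vector. The targets are $0$ and $\pi(E)$.

Suppose that the parts of the $N$ paths inside $E$ are pairwise more than $\epsilon$ apart. Then the outputs have the same conditional law under both hypotheses. By compactness, the probability of this event tends to $\mathbb P(\mathcal M_N\cap E=\emptyset)$ as $\epsilon\downarrow0$. Consequently,

$$2r_N\ge\pi(E)\,\mathbb P(\mathcal M_N\cap E=\emptyset)\ge\pi(E)-\mathbb P(\mathcal M_N\cap E\ne\emptyset).$$

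**Upper bound.** We use Theorem 11 of Strassen (1965). Let $\pi,P$ be probability laws on Polish spaces, and let $\mathcal C$ be a closed subset of their product. Suppose that every closed $E$ satisfies

$$\pi(E)\le P\{\omega:(x,\omega)\in\mathcal C\text{ for some }x\in E\}+\delta.$$

Then some coupling of $\pi$ and $P$ gives $\mathcal C$ probability at least $1-\delta$.

Let $\omega$ consist of $M$ input paths, with the uniform topology. The relation $x\in\mathcal M_M$ is closed because time is compact. From the input paths and an auxiliary random number, we can therefore generate $x^*\sim\pi$ with $\mathbb P(x^*\notin\mathcal M_M)\le\Delta_M$.

If $x^*\in\mathcal M_M$, take the first two runs that visit $x^*$ and multiply their outputs at their first visits. Since $Z$ is independent of $X$, this product has conditional mean $m(x^*)^2$, where $m(x)=\int_0^1f(x,z)\,dz$. Otherwise, report $1/2$. The resulting statistic has absolute bias at most $\Delta_M/2$ and variance at most one. Average it over $\lfloor N/M\rfloor$ disjoint groups.

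**The limit.** The sequence $\Delta_N$ is nonincreasing, so $r_N\to\frac12\lim\Delta_N$. Clearly $\Delta_N\ge\Delta$.

Conversely, let $0<\delta<\lim\Delta_N$. There are compact sets $E_N$ with $\pi(E_N)\ge\delta$ and

$$\delta\le\mathbb P(\mathcal M_N\cap E_N=\emptyset)\le\mathbb P(\mathcal M_2\cap E_N=\emptyset)^{\lfloor N/2\rfloor}.$$

Along a subsequence, the probabilities $\mathbb P(\mathcal M_2\cap E_N\ne\emptyset)$ are thus summable. The limit superior of these sets has $\pi$-measure at least $\delta$. By the Borel–Cantelli lemma, $\mathcal M_2$ almost surely misses it. Inner regularity gives $\Delta\ge\delta$.

**Translation invariance.** If $\alpha=0$, then $\Delta_N=1$, and the constant estimator $1/2$ is minimax.

If $\alpha>0$, let $\varsigma$ be a Borel rule that selects a point from each nonempty compact set. Let $\Xi$ be an independent uniform point. The set $\mathcal M_2-\Xi$ is independent of $\Xi$. Given that $\mathcal M_2\ne\emptyset$, the point $x^*=\Xi+\varsigma(\mathcal M_2-\Xi)$ therefore lies in $\mathcal M_2$ and has the uniform law $\pi$.

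Among $\lfloor N/2\rfloor$ disjoint pairs of runs, a binomial number $I$ meet. Each such pair gives an unbiased product as above. Average these products, or report $1/2$ if $I=0$. The mean absolute error is at most $\{2\,\mathbb E(I+1)^{-1}\}^{1/2}\le2/\sqrt{\alpha N}$. ∎

### A.7 Proof of Corollary 1

**Upper bounds.** We may assume that $N$ is large. Put $\tau=\lceil3A\log N\rceil$. Use $N'=\lfloor N/(2\tau)\rfloor$ batches of duration $\tau$, separated by gaps of duration $\tau$. By induction from the definition of $\beta$, their joint law is within total variation distance $N'\beta(\tau)\le AN^{-2}$ of the product law. The loss is bounded, so we may treat the batches as independent runs.

For two random times in one batch, lags up to one contribute $C\phi/\tau$ to the pair density. Longer lags contribute $C$, and the diagonal has weight $1/(k\tau)$. The majorants in Appendices A.1 and A.3 thus become $1+\Lambda/\tau$ and $1+\Lambda'/\tau$.

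Since $N'\asymp N/\tau$, the bounds on terms of order $r\ge2$ hold with $\Lambda,\Lambda'$ replaced by $\tau+\Lambda,\tau+\Lambda'$. This adds at most $C\tau^2/N^2\le C/N$ to the variance.

The first-order kernel is a centered time average of a bounded function of $(X_t,Y_t)$. Its covariances at lag $t$ are at most $C\beta(t)$, so its variance is at most $C/\tau$. The first-order term therefore has variance at most $C/N$, and Appendix A.4 applies.

**Lower bounds.** Restart the continuous-time construction of Appendix A.5, with a fresh path and fresh marks, at the points of a unit-rate Poisson process on $\mathbb R$. The result is stationary, satisfies the required density bound, and has $\beta(t)\le e^{-t}$.

Reveal the restart times and treat the epochs as runs. If $\mathcal P\sim\mathrm{Poisson}(N)$ counts the restarts, cutting the epochs at integer times gives at most $N+\mathcal P$ pieces. Each piece visits a given bin with probability at most $\bar p_h$, the right side of (10). Conditional independence of the epochs gives

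$$\mathbb E\binom{N_B}j\le\mathbb E(N+\mathcal P)^j\,\bar p_h^{\,j}\le C_j(N\bar p_h)^j.$$

This replaces (11) in Steps 2 and 3. In Step 1, the expected number of marks is $N+1$, so the divergence is at most $2/15$. ∎

## B PROOFS IN SECTIONS 4 AND 5

### B.1 Proof of Theorem 5

Let $M=\lfloor N/(2R)\rfloor\ge N/(4R)$. By Theorem 1 of Feige (2006), the average of $M$ i.i.d. nonnegative integrable variables is at most $1+1/M$ times its mean with probability at least $1/13$.

Given group $2r$, the statistic $\widehat g_{r,H}$ is such an average. Its conditional mean is another such average, with mean $g_H$. Two applications of Feige's inequality give

$$\mathbb P\{\widehat g_{r,H}\le(1+1/M)^2g_H\}\ge1/169.$$

Since $g_H\le g\le1$, independence across $r$ yields

$$\mathbb P(\widehat g^*>g+3/M)\le|\mathcal H|e^{-R/169}\le1/N.$$

Hence $\mathbb E(\widehat g^*-g)_+\le13R/N$.

In the other direction, every $H\in\mathcal H$ satisfies

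$$(g-\widehat g^*)_+\le g-g_H+\max_r|\widehat g_{r,H}-g_H|.$$

The kernel bounds in Appendix A.1 give $\operatorname{Var}(\widehat g_{r,H})\le2/M+\|\Gamma_H\|_2^2/M^2$. The expected maximum is at most $\{R\operatorname{Var}(\widehat g_{1,H})\}^{1/2}$, and therefore at most

$$3R/\sqrt N+4R^{3/2}\|\Gamma_H\|_2/N.$$

Adding the two bounds proves the oracle inequality.

If $\psi_d(n)\le1$, the choice (6) has $H\le2^dn^2$ and belongs to $\mathcal H$. Otherwise, the bound in Theorem 2 is trivial. This proves the last assertion. ∎

### B.2 Proof of Corollary 2

Set $D=2$ in Theorems 2 and 3. They give all the claims about the risk except the impossibility for $d=4$ and $k=\infty$ in the first row.

For that case, use Step 2 of Appendix A.5 with $a=1$ and $L=2h^{-s}$. The indices are $0$ and $1$. Given the paths, the two hypotheses coincide unless two runs visit a common bin. Independent Brownian paths in $\mathbb R^4$ with distinct starting points are almost surely disjoint (Mörters and Peres 2010, Theorem 9.1). A countable union over integer translates gives the same conclusion on the torus. By compactness, the probability of a shared bin tends to zero as $h\downarrow0$. Hence $\sup_L\mathcal R_{\rm unif}\ge1/2$.

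For the assertion about $m$, use the same prior with $d\ge2$. A Brownian path then has Lebesgue measure zero (Mörters and Peres 2010, Chapter 2). The expected fraction of visited bins therefore tends to zero as $h\downarrow0$. The signs $\zeta_B$ of unvisited bins are independent of the data. For every $N$ and every estimator $\widehat m$, the supremum of $\mathbb E\|\widehat m-m\|_2^2$ over these models is thus at least $G(0)>0$. ∎
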